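# The Price of Deadlines in Multi-Robot Task Assignment with Random Payoffs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much payoff a team of $m$ robots loses to task deadlines when tasks have unit duration and costs are i.i.d. exponential or uniform. Say that an instance has slack $\sigma$ if every deadline can be advanced by $\sigma$ steps without losing feasibility. On long missions, the expected loss per time step under the worst deadlines with slack $\sigma$ is of order $(1+\sigma)^{-2}$, with constants independent of $m$. For exponential costs it is $(\kappa_m+o(1))/\sigma^2$ as $\sigma\to\infty$, uniformly in $m$. Uniform costs multiply this by $1-1/m$. We prove that $\kappa_m\to 8(\operatorname{Var}Z)^3\approx0.1465$, where $Z$ has Chernoff's distribution. For two robots with exponential costs we give an exact formula at every slack, from which $\kappa_2=\pi^2/192$.**

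## I. INTRODUCTION

A team of robots with unlimited time would give each task to the robot best suited to it. Deadlines prevent this. A robot may be the best choice for more urgent tasks than it can finish, and some of them must then go elsewhere. Luo, Chakraborty and Sycara [1] formulated this problem for unit-duration tasks under the name *DiMAP*. They gave a distributed auction that comes arbitrarily close to the optimum, and tested it on independent uniform payoffs. This leaves open how good the optimum itself is on such instances.

The question matters to whoever sets the deadlines. Suppose $m$ robots serve a loading dock where $m$ packages fall due at each of $T$ steps, and the operator can allow a head start of $\sigma$ steps. The number of packages that prefer a given robot fluctuates on the scale $\sqrt T$, and in a large team some robots see much larger fluctuations. One might expect the head start to have to grow with $T$ or with $m$. For a given relative loss, it need not grow with either.

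The problem we study is the following. *There are $m$ robots and many unit-duration tasks with i.i.d. exponential or uniform costs. The deadlines could all be met even if they were $\sigma$ steps earlier. By how much does the expected optimal cost exceed the cost of giving every task to its cheapest robot?*

Our main result (Theorem 3) concerns $T$ waves of $m$ tasks, where wave $t$ is due at time $t+\sigma_t$ and $\sigma_t$ is a slowly varying slack of order $\sigma$. For exponential costs of mean 1, the expected excess is

$$(\kappa_m+o(1))\sum_{t=1}^T\frac1{\sigma_t^2}\qquad\text{as }\sigma\to\infty,\quad T/\sigma^2\to\infty .$$

The error is uniform in $m$, so the team may be arbitrarily large compared with $\sigma$ and $T$. The constants satisfy

$$\kappa_2=\frac{\pi^2}{192},\qquad \lim_{m\to\infty}\kappa_m=8(\operatorname{Var}Z)^3\approx0.1465,$$

where $Z$ is the point at which a two-sided Brownian motion minus $t^2$ is largest.

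Constant slack is the worst case among all deadlines with a given minimum slack (Corollary 1). For example, with exponential costs, a large team on a long mission pays up to about 64% extra when it has no slack. A slack of about $0.383/\sqrt\delta$ brings this down to a small fraction $\delta$. The auction of [1] inherits these results when its bid increment is small enough.

## II. RELATED WORK

The analysis in [1] and its journal version [2] compares an algorithm with the constrained optimum. We compare the constrained optimum with the unconstrained one.

With zero slack at every step, DiMAP splits into independent $m\times m$ assignment problems. For exponential costs each has expected value $\sum_{k\le m}k^{-2}$. This is Parisi's formula, proved in [3], [4]. Its limit $\pi^2/6$ was predicted by Mézard and Parisi and proved by Aldous [5]. Later work allows one capacity per vertex [6], or one global color constraint [7]. Positive slack instead gives each robot a chain of nested capacities that couples all the waves. We know of no earlier average-case result for this situation.

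An inverse-square law between cost and delay is familiar from online transmission scheduling [8], [9]. A Brownian control problem of mean-field type also arises in online vector balancing [10]. Those controllers do not see the future, so their lower bounds do not apply to the offline optimum.

For two robots, our Brownian limit is the taut string problem of Lifshits and Setterqvist [11]. Lifshits and Podchishchailov [12] showed that its energy per unit time in a strip of width $r$ is $\pi^2/(6r^2)$. Our $\kappa_2$ is a rescaling of their constant, and Section V is a discrete counterpart of their computation. Lemma 6 adapts a way of joining strings used in [12]. For $m$ robots the strip becomes a regular simplex of dimension $m-1$, which those results do not cover.

We solve the large-$m$ limit with the concave majorant of Brownian motion with parabolic drift. Its stationarity and its relation to $Z$ are due to Groeneboom [13], [14]. The value $\operatorname{Var}Z\approx0.26356$ is computed in [15], and [14], [16] express it as an Airy integral.

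## III. PROBLEM FORMULATION

There are $m\ge2$ robots and $n$ unit-duration tasks with integer deadlines $d_1\le\dots\le d_n$. A common budget $N$ is imposed by replacing $d_j$ with $\min(d_j,N)$. In cost form, DiMAP is

$$\min_{f_{ij}\in\{0,1\}}\sum_{i,j}c_{ij}f_{ij}\quad\text{s.t.}\quad\sum_if_{ij}=1\ \ \forall j,\qquad\sum_{j:\,d_j\le l}f_{ij}\le l\ \ \forall i,l. \tag{1}$$

The $c_{ij}$ are independent. We treat two models together.

- In the *exponential model* the costs are exponential with mean 1, and we put $\gamma=1$.
- In the *uniform model* they are uniform on $(0,1)$, and we put $\gamma=m/(m-1)$. The payoffs simulated in [1] are $20(1-c_{ij})$.

The *regret* of task $j$ in an assignment is its cost minus $\min_ic_{ij}$. The *loss* $\Delta$ is the expected total regret of an optimal assignment. The *slack* of an instance is $\min_j(d_j-\lceil j/m\rceil)$. It is nonnegative exactly when (1) is feasible.

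We mostly take $n=mT$ and divide the tasks into $T$ *waves* of $m$. Wave $t$ has deadline $t+\sigma_t$, nondecreasing in $t$. The *surplus* $Y_i(t)$ is the number of tasks from waves $1,\dots,t$ given to robot $i$, minus $t$. Surpluses sum to zero over the robots, and the deadline constraints become

$$Y_i(t)\le\sigma_t\qquad\forall i,t. \tag{2}$$

The instance is *steady* if $\sigma_t\equiv\sigma$.

We use one consequence of Parisi's formula.

**(M)** For $k\le k'$, the cheapest assignment of $k$ tasks to distinct robots among $k'$ has expected cost at most $2k/k'$.

To see this, add $k'-k$ independent tasks, solve the square problem, and use the symmetry among tasks. The bound holds in both models, since a uniform cost is stochastically smaller than an exponential one.

## IV. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

We construct a price-based assignment, show that no feasible assignment is asymptotically better, and evaluate its loss.

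### A. Basic Idea and Concepts

Start by giving each task to its cheapest robot. The surpluses then move like random walks. They can be steered by moving tasks whose two cheapest robots are nearly tied, and the cost of doing so is quadratic in the rate of steering. The loss is therefore governed by a Euclidean projection. In a very large team some robots will always deviate from the plan, and these must be repaired without wasting capacity.

Let $I_j$ and $J_j$ be the cheapest and second cheapest robots for task $j$, and let $g_j$ be the gap between their costs. Put $\theta=\gamma(m-1)$.

*Lemma 1:* In both models the following hold.

(a) The pair $(I_j,J_j)$ is uniform over ordered pairs of distinct robots and is independent of $g_j$. The density of $g_j$ is at most $\theta$, $\mathbb Eg_j^2\le8/m^2$, and $\theta x-(\theta x)^2\le\mathbb P(g_j<x)\le\theta x$ for $x\ge0$.

(b) $\mathbb P(c_{i'j}-c_{ij}<x\mid I_j=i)\le\gamma x$ for $i'\ne i$ and $x\ge0$.

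(c) On an enlarged probability space, $c_{ij}\le c_{I_jj}+g_j+\xi_{ij}$. Here the $\xi_{ij}$ are i.i.d. exponential with mean 1 and independent of all the $(I_j,J_j,g_j)$.

*Proof:* The ranks of an i.i.d. sample are uniform and independent of its order statistics. Also $\mathbb P(g_j>x)$ is $e^{-(m-1)x}$ in the first model and $(1-x)_+^m$ in the second. This gives (a).

In the exponential model, (b) follows from memorylessness. In the uniform model the probability is at most $m\int_0^1x(1-c)^{m-2}dc=\gamma x$.

For (c), condition on $I_j,J_j$ and their costs. The other costs exceed the second smallest by independent amounts, each stochastically at most an exponential of mean 1. Couple them accordingly, and use fresh exponentials for $I_j$ and $J_j$. ■

*Two projections.* Fix $\tau>0$ and an integer $K\ge1$, and put $s=\sqrt{K/\tau}$. Let $H$ be the Euclidean space of $m\times K$ matrices with zero column sums. For a row $z_i$ write $S_k(z_i)=z_{i1}+\dots+z_{ik}$, with $S_0=0$. Define the *free* and *pinned* sets

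$$\mathcal F=\Big\{z\in H:\ \frac1m\sum_i\max_{0\le k\le K}S_k(z_i)\le s\Big\},$$

$$\mathcal P=\{z\in H:\ S_k(z_i)\le s\text{ and }S_K(z_i)=0\ \ \forall i,k\}.$$

Both are closed, convex and invariant under permutations of rows, and $0\in\mathcal P\subseteq\mathcal F$. For either set $\mathcal C$, put $Q_{\mathcal C}(x)=\operatorname{dist}(x,\mathcal C)^2/(2m)$.

*Lemma 2:* Let $z$ be the projection of $x\in H$ onto $\mathcal C$, and let $v=x-z$. Then $\langle v,x-z'\rangle\ge|v|^2$ for all $z'\in\mathcal C$. Moreover $|v_i-v_{i'}|\le|x_i-x_{i'}|$ for all rows $i,i'$.

*Proof:* The first claim is the projection inequality $\langle v,z'-z\rangle\le0$. Take $z'$ to be $z$ with rows $i,i'$ exchanged. This gives $\langle v_i-v_{i'},z_i-z_{i'}\rangle\ge0$, which implies the second claim. ■

Let $B_1,\dots,B_m$ be independent two-sided standard Brownian motions. A bar denotes an average over robots. Put $W_i=B_i-\bar B$ and

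$$G_{ik}=s\big(W_i(k\tau/K)-W_i((k-1)\tau/K)\big).$$

Thus $G$ is a standard Gaussian vector in $H$. Define

$$F_m(\tau,K)=\mathbb EQ_{\mathcal F}(G),\qquad P_m(\tau)=\sup_K\mathbb EQ_{\mathcal P}(G),\qquad\kappa_m=\liminf_{\tau\to\infty}\frac{P_m(\tau)}\tau. \tag{3}$$

*Windows.* Fix a Lipschitz function $\varphi:[0,1]\to(0,\infty)$ and let $\sigma_t=\lfloor\sigma\varphi(t/T)\rfloor$, where $\sigma\to\infty$ and $T/\sigma^2\to\infty$. The deadlines are then eventually nondecreasing. Take

$$K=\lceil\sigma^{1/10}\rceil,\qquad b=\sigma^{3/4}.$$

A *window* consists of $K$ consecutive *blocks* of $\ell$ waves each, with $K\ell$ of order $\sigma^2$. Hence $\sqrt\ell$ is of order $\sigma^{0.95}$.

Asymptotic estimates may depend on $\tau$ and $\varphi$, but are uniform in $m$ and in the window. We write $X=O_*(a)$ if $(\mathbb E|X|^r)^{1/r}=O(a)$ for every fixed $r\ge1$. We use the standard fact that a sum of independent indicators with mean $\mu$ has $r$-th absolute central moment at most $C_r(1+\mu)^{r/2}$.

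Call $e\in\mathbb Z^m$ *admissible* if $\sum_ie_i=0$ and all $|e_i|\le b+1$. Let $n_{ik}$ count the tasks of block $k$ with $I_j=i$. For a fixed admissible $e$, define $x\in H$ by

$$x_{ik}=\big(n_{ik}-\ell+e_i\mathbf 1_{k=1}\big)/\sqrt\ell .$$

With $z$ and $v$ as in Lemma 2, define the *surcharges* $\pi_{ik}$ and the quantity $\Psi$ by

$$\pi_{ik}=\frac{v_{ik}}{\gamma m\sqrt\ell},\qquad\Psi=\frac\gamma2\sum_{k,i,i'}n_{ik}(\pi_{ik}-\pi_{i'k})_+^2. \tag{4}$$

These depend on the costs only through the $I_j$. Since $x_{ik}=O_*(1)$, Lemma 2 gives

$$v_{ik}-v_{i'k}=O_*(\sqrt K). \tag{5}$$

*Lemma 3:* For either set $\mathcal C$, and uniformly over admissible $e$, both $\mathbb E|v|^2/(2m)$ and $\gamma\,\mathbb E\Psi$ equal $\mathbb EQ_{\mathcal C}(G)+o(1)$.

*Proof:* The counts $(n_{ik})_i$ of one block arise from the first $m\ell$ terms of a sequence of uniform choices of a robot. Take instead the first $R$ terms, where $R$ is an independent Poisson variable of mean $m\ell$. The resulting counts $R_i$ are i.i.d. Poisson with mean $\ell$.

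Given $R$, the difference $R_i-n_{ik}$ is binomial up to sign, with mean $\bar R-\ell$ and variance at most $|R-m\ell|/m$. Therefore

$$\mathbb E\big((R_i-\bar R)-(n_{ik}-\ell)\big)^2\le\sqrt\ell .$$

Rio [17] proved that a standardized sum of $\ell$ i.i.d. variables with finite fourth moment can be coupled to a standard normal with mean square error $O(1/\ell)$. Apply this independently to each $R_i$, and subtract the averages over $i$, which cannot increase the total squared error. Doing so in every block gives a coupling with

$$\mathbb E|x-G|^2/m=O(K\ell^{-1/2}+b^2/\ell)=O(\sigma^{-0.4}).$$

Distance to $\mathcal C$ is 1-Lipschitz and vanishes at 0, and $\mathbb E|G|^2/m\le K$. By Cauchy–Schwarz,

$$\mathbb EQ_{\mathcal C}(x)-\mathbb EQ_{\mathcal C}(G)=O(\sqrt K\sigma^{-0.2})=o(1).$$

This is the first claim.

The columns of $v$ sum to zero, so $\sum_{i,i'}(v_{ik}-v_{i'k})_+^2=m\sum_iv_{ik}^2$. Replacing $n_{ik}$ by $\ell$ in (4) therefore turns $\gamma\Psi$ into $|v|^2/(2m)$. By (5) and Hölder's inequality, the expected error of this replacement is $O(K^2/\sqrt\ell)=o(1)$. ■

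### B. Price-based Algorithm Design

Algorithm 1 assigns one window and one further *closing wave*, or $U=K\ell+1$ waves in all. We require that

$$s\sqrt\ell+\sigma^{0.97}\le\sigma_t\quad\text{for each of these waves.} \tag{6}$$

---

**Algorithm 1** Assignment of One Window

*Input:* the costs of the $U$ waves and an admissible vector $e$ of current surpluses.

1. Project $x$ onto $\mathcal P$ and compute the surcharges (4).
2. Provisionally give task $j$ of block $k$ to $J_j$ if $g_j<\pi_{I_jk}-\pi_{J_jk}$, and to $I_j$ otherwise.
3. Call a robot *good* if its provisional surplus is at most $\sigma_t-1$ after each wave $t$ of the blocks, and lies in $[-b,b]$ after the last block. Let $n_b$ be the number of other, *bad*, robots. Remove their tasks, called *orphans*, and let $n_o$ be the number removed.
4. If $n_o+Un_b>m/2$ (*overflow*), discard the provisional assignment, assign each of the $U$ waves by a cheapest perfect matching, and stop.
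5. Give the orphans to distinct good robots as cheaply as possible.
6. Let each bad robot in turn take its $U$ cheapest remaining tasks of the closing wave.
7. Give the rest of the closing wave to distinct good robots as cheaply as possible.

---

Step 6 refills the bad robots at once. Otherwise their unused capacity would accumulate over a long mission.

### C. Performance Analysis

We check feasibility, bound the regret of Algorithm 1, and then bound the regret of every feasible assignment from below.

*Lemma 4:* For large $\sigma$, Algorithm 1 satisfies (2) and ends with admissible surpluses.

*Proof:* Under overflow no surplus changes, and $e_i\le b+1\le\sigma_t$.

Otherwise there are $m-n_b\ge m/2\ge n_o$ good robots, and $0\le m-Un_b\le m-n_b$. So Steps 5–7 can be carried out. A good robot gains at most one orphan, and the closing wave changes its surplus by $0$ or $-1$. It thus meets (2) and ends in $[-b-1,b+1]$. The surplus of a bad robot never exceeds $e_i$, and returns to $e_i$ after the closing wave. ■

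*Lemma 5:* Each robot is bad with probability $O(\sigma^{-r})$, for every fixed $r$.

*Proof:* Fix a robot $i$ and consider the first $h\le\ell$ waves of block $k$. Let $\nu_{i'}$ count the tasks in them with $I_j=i'$, so that $\nu_{i'}=h+O_*(\sqrt\ell)$. Put $w_{ii'}=(v_{ik}-v_{i'k})_+$.

Condition on all the $I_j$. In Step 2 the tasks then move independently. By Lemma 1(a), a task with $I_j=i$ moves to $i'$ with a probability that is within $w_{ii'}^2/(m\ell)$ of $w_{ii'}/(m\sqrt\ell)$. By (5) and the inequalities of Hölder and Minkowski, the numbers of tasks leaving and entering robot $i$ have conditional means

$$\frac h{m\sqrt\ell}\sum_{i'}w_{ii'}+O_*(K)\qquad\text{and}\qquad\frac h{m\sqrt\ell}\sum_{i'}w_{i'i}+O_*(K).$$

Both means are $O_*(\sqrt{K\ell})=O_*(\sigma)$, so both counts deviate from them by $O_*(\sqrt\sigma)$. Also $\sum_{i'}(w_{ii'}-w_{i'i})=mv_{ik}$. Over these $h$ waves the provisional surplus therefore changes by

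$$\nu_i-h-hv_{ik}/\sqrt\ell+O_*(\sqrt\sigma). \tag{7}$$

Take $h=\ell$ and sum over blocks. The surplus after block $k\ge1$ is $\sqrt\ell\,S_k(z_i)+O_*(K\sqrt\sigma)$. Since $S_K(z_i)=0$, the final surplus is $O_*(\sigma^{0.6})$.

For general $h$, expression (7) equals $hz_{ik}/\sqrt\ell+O_*(\sqrt\ell)$. So after any given wave, the surplus is within $O_*(\sigma^{0.95})$ of a convex combination of $\sqrt\ell\,S_{k-1}(z_i)$ and $\sqrt\ell\,S_k(z_i)$. That combination is at most $s\sqrt\ell$.

By (6), a bad robot needs an error of at least $\sigma^{0.97}-1$ at one of $O(\sigma^2)$ waves, or a final error above $\sigma^{0.75}$. Markov's inequality with a high moment and a union bound finish the proof. ■

*Theorem 1:* Under (6), the expected regret of Algorithm 1 is at most $P_m(\tau)/\gamma+2+o(1)$.

*Proof:* By Lemma 1(a), $\mathbb E[g_j\mathbf 1_{g_j<\delta}]\le\theta\delta_+^2/2$. Given the $I_j$, the provisional assignment therefore has expected regret at most $\Psi$. Lemma 3 bounds $\mathbb E\Psi$ by $P_m(\tau)/\gamma+o(1)$.

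Call a quantity *negligible* if it is $O(\sigma^{-r})$ for all $r$. By Lemma 5, $\mathbb En_b/m$ is negligible. Each provisional load is $O_*(\sigma^2)$, so $\mathbb En_o/m$ is negligible by Cauchy–Schwarz. By Markov's inequality, so is the probability $p_o$ of overflow.

Consider the tasks of the blocks that are reassigned in Step 4 or 5. The $\xi_{ij}$ of Lemma 1(c) are independent of Steps 1–3. Comparing with matchings that are cheapest for $\xi$ and using (M), the expected regret of these tasks is at most

$$\frac{4\,\mathbb En_o}m+2Up_o+\mathbb E\sum_{j\text{ reassigned}}g_j .$$

By Cauchy–Schwarz the last term is at most $(8U/m)^{1/2}(\mathbb En_o+mUp_o)^{1/2}$. All three terms are negligible.

The costs of the closing wave are independent of Steps 1–3. In Step 6 at least $m/2$ tasks always remain, and the set offered to a robot is independent of its own costs. The mean of an exponential order statistic then bounds the expected cost of each chosen task by $2U/m$. The total, at most $2U^2\mathbb En_b/m$, is negligible.

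Step 6 does not inspect the costs of good robots. Hence by (M), Step 7, or the closing wave under overflow, costs at most 2 in expectation. ■

*Theorem 2:* Suppose that $\sigma_t\le s\sqrt\ell$ for every wave of a window, and for the preceding wave if there is one. Then every feasible assignment, even one chosen with knowledge of all costs, has expected regret at least $F_m(\tau,K)/\gamma-o(1)$ on that window.

*Proof:* Take $e=0$ and $\mathcal C=\mathcal F$. Let the assignment give task $j$ to robot $i(j)$, and give $\ell+\sqrt\ell\,z'_{ik}$ tasks of block $k$ to robot $i$. Let $Y_i^0$ be its surplus when the window begins. By (2),

$$Y_i^0+\sqrt\ell\max_{0\le k\le K}S_k(z_i')\le s\sqrt\ell .$$

Summing over $i$ shows that $z'\in\mathcal F$.

Write $k(j)$ for the block of task $j$, and put $\delta_{ij}=\pi_{I_jk(j)}-\pi_{ik(j)}$. By Lemma 2,

$$\sum_j\delta_{i(j)j}=\sqrt\ell\,\langle\pi,x-z'\rangle\ge\frac{|v|^2}{\gamma m}.$$

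The regret on the window is therefore at least

$$\frac{|v|^2}{\gamma m}-\sum_j\sum_{i\ne I_j}\big(\delta_{ij}-(c_{ij}-c_{I_jj})\big)_+ .$$

This bound does not involve the assignment. Given the $I_j$, Lemma 1(b) bounds the mean of each summand by $\gamma(\delta_{ij})_+^2/2$. The double sum thus has conditional mean at most $\Psi$. By Lemma 3 the expected regret is at least $2F_m(\tau,K)/\gamma-F_m(\tau,K)/\gamma-o(1)$. ■

### D. Evaluation of the Loss

It remains to show that the two bounds agree for large $\tau$, and to compute them for large $m$.

A *trajectory* is a random path $Y$ in $\mathbb R^m$ with $\sum_iY_i=0$ and $dY_i=dW_i-a_i\,dt$. Its *control* $a$ may depend on the entire Brownian paths. Its *energy* is $\mathcal E=\frac1{2m}\sum_i\int a_i^2\,dt$.

Suppose a trajectory on an interval of length $\tau$ starts and ends at 0, and all its coordinates stay at most $\rho$. Then

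$$P_m(\tau/\rho^2)\le\mathbb E\mathcal E. \tag{8}$$

Indeed, Brownian scaling preserves energy and reduces the claim to $\rho=1$. In that case let $v_{ik}$ be $s$ times the integral of $a_i$ over the $k$-th of $K$ equal subintervals. Then $G-v\in\mathcal P$, and $|v|^2/(2m)\le\mathcal E$ by Cauchy–Schwarz.

We need one crude trajectory. On an interval of length $\tau$, interpolate $B_i$ linearly on the smallest number $N_i$ of equal pieces that gives uniform error at most $\varepsilon$. The Brownian bridge bound gives $\mathbb P(N_i>k)\le2ke^{-2\varepsilon^2k/\tau}$, so the largest slope has all moments. Use these slopes, minus their average over $i$, as the control.

The resulting *tracker* goes from 0 to 0 with $|Y_i|\le2\varepsilon$. Its energy has $L^2$ norm at most $C(\tau,\varepsilon)$, for every $m$. By (8), $F_m(\tau,K)\le P_m(\tau)\le C(\tau)$. Concatenating trackers shows also that $\sup_m\kappa_m<\infty$.

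*Lemma 6:* Let $Y$ be a trajectory on $[0,\tau]$ with energy $\mathcal E$. Let $A$ be an event on which $Y_i(t)\le1+\varepsilon$ for all $i,t$. Then

$$P_m\Big(\frac{\tau+2}{(1+3\varepsilon)^2}\Big)\le\mathbb E\mathcal E+\frac{\mathbb E\big[\mathbf 1_A(|Y(0)|^2+|Y(\tau)|^2)\big]}m+C(\varepsilon)+C(\tau,\varepsilon)\sqrt{\mathbb P(A^c)}.$$

*Proof:* On $A$, extend $Y$ to $[-1,0]$ by the tracker plus $(1+t)Y(0)$. This piece has energy at most twice that of the tracker plus $|Y(0)|^2/m$. Extend $Y$ to $[\tau,\tau+1]$ in the same way. Off $A$, use the tracker on all of $[-1,\tau+1]$, and bound its contribution by Cauchy–Schwarz. Now apply (8) with $\rho=1+3\varepsilon$. ■

In a large team, each robot can steer using only its own Brownian motion. For $\lambda>0$, let $\Gamma$ be the least concave majorant on $\mathbb R$ of $B(t)-\lambda t^2/2$, with right derivative $\Gamma'$. Put

$$y(t)=\Gamma(t)-B(t)+\lambda t^2/2\ge0,\qquad u(t)=\Gamma'(t)+\lambda t .$$

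We use the following standard facts [13], [14].

(i) We have $dB=u\,dt-dy$. The measure $d\Gamma'$ is carried by $\{y=0\}$, because $\Gamma$ is affine on each interval where $y>0$.

(ii) The law of $(u(t),y(t))$ does not depend on $t$, because a shift in time changes the parabola by an affine function.

(iii) Let $\lambda=1$ and $V=\arg\max_t(B(t)-t^2/2)$. For fixed $r$, almost surely $\Gamma'(0)>r$ exactly when the maximizer of $B(t)-t^2/2-rt$ is positive. That maximizer has the law of $V-r$. Hence $u(0)$ has the law of $V$, which by scaling is the law of $2^{2/3}Z$.

(iv) Both $u(0)$ and $y(0)\le\max_t(B(t)-\lambda t^2/2)$ have all moments.

At $\lambda=1$, put

$$\alpha=\tfrac12\mathbb Eu(0)^2=2^{1/3}\operatorname{Var}Z,\qquad\beta=\mathbb Ey(0)>0.$$

For general $\lambda$, scaling gives $\frac12\mathbb Eu^2=\alpha\lambda^{2/3}$ and $\mathbb Ey=\beta\lambda^{-1/3}$. We write $\Gamma_i,u_i,y_i$ for these processes built from $B_i$.

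*Lemma 7:*

(a) For fixed $m$, $\ \liminf_{\tau\to\infty}\liminf_{K\to\infty}F_m(\tau,K)/\tau\ge\kappa_m$.

(b) $\limsup_{\tau\to\infty}\limsup_{m\to\infty}P_m(\tau)/\tau\le\alpha\beta^2$.

(c) For fixed $\lambda>0$, $\ F_m(\tau,K)/\tau\ge(1-\frac1m)(\alpha+\beta)\lambda^{2/3}-\lambda-o(1)$. The error tends to zero, uniformly in $m$, as $K\to\infty$ and then $\tau\to\infty$.

*Proof:* Let $v$ be $G$ minus its projection onto $\mathcal F$. Let $X$ be the trajectory from 0 whose control is $a_i=sv_{ik}$ on the $k$-th subinterval of $[0,\tau]$. Its expected energy is $F_m(\tau,K)$.

Put $M_i=\max_{[0,\tau]}X_i$. Let $\eta_K$ be the average over $i$ of the uniform distance between $W_i$ and its linear interpolant on the $K$ subintervals. The definition of $\mathcal F$ gives

$$\bar M\le1+\eta_K. \tag{9}$$

For fixed $\tau$, $\mathbb E\eta_K\to0$ uniformly in $m$, since each $W_i$ is a Brownian motion with variance parameter at most 1.

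(a) Apply Lemma 6 to $Y_i=X_i-M_i+\bar M$ and $A=\{\eta_K\le\varepsilon\}$. On $A$ the $Y_i$ are at most $1+\varepsilon$ and sum to zero, so $|Y_i|\le m(1+\varepsilon)$. Hence

$$P_m\Big(\frac{\tau+2}{(1+3\varepsilon)^2}\Big)\le\liminf_{K\to\infty}F_m(\tau,K)+C(m,\varepsilon).$$

Divide by $\tau$, let $\tau\to\infty$, and then let $\varepsilon\to0$.

(b) Take $\lambda=\beta^3$, so that $\mathbb Ey=1$. By (i), $Y_i=\bar y-y_i$ is a trajectory with control $u_i-\bar u$. Its expected energy is at most $\tau\alpha\beta^2$, and $\mathbb E|Y(t)|^2/m\le\mathbb Ey(0)^2$.

The $y_i$ are i.i.d. continuous processes whose maximum on $[0,\tau]$ is integrable. By the law of large numbers in $C[0,\tau]$, the event $A=\{\max_{[0,\tau]}\bar y\le1+\varepsilon\}$ has probability tending to 1 as $m\to\infty$. Lemma 6 gives

$$\limsup_{m\to\infty}P_m\Big(\frac{\tau+2}{(1+3\varepsilon)^2}\Big)\le\tau\alpha\beta^2+C(\varepsilon),$$

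and we conclude as in (a).

(c) Let $p_i$ be $\Gamma_i'+\lambda\tau$ clipped to $[0,\lambda\tau]$. This function is nonincreasing, so its superlevel sets are initial segments of $[0,\tau]$. Integrating over levels gives $\int_0^\tau p_i\,dX_i\le\lambda\tau M_i$. All integrals here are pathwise Stieltjes integrals.

Put $q_i=p_i-\lambda(\tau-t)$, which is $u_i$ clipped to $[-\lambda(\tau-t),\lambda t]$. Since $\sum_iX_i=0$, inequality (9) gives

$$\frac1m\sum_i\int_0^\tau q_i\,(dW_i-a_i\,dt)\le\lambda\tau(1+\eta_K).$$

Since $\sum_ia_i=0$, we also have

$$\tfrac12\sum_ia_i^2\ge\sum_iq_ia_i-\tfrac12\sum_i(q_i-\bar q)^2 .$$

Combine these inequalities and use the independence of the pairs $(q_i,B_i)$:

$$F_m(\tau,K)\ge\Big(1-\frac1m\Big)\mathbb E\Big[\int_0^\tau q\,dB-\frac12\int_0^\tau q^2dt\Big]-\lambda\tau(1+\mathbb E\eta_K). \tag{10}$$

By (i), $\int y\,dp=0$, and so $\int y\,dq=\lambda\int y\,dt$. Substituting $dB=u\,dt-dy$ and integrating by parts, the bracket in (10) becomes

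$$\int_0^\tau\Big(\frac{u^2}2+\lambda y-\frac{(u-q)^2}2\Big)dt-q(\tau)y(\tau)+q(0)y(0).$$

Now $|q|\le|u|$ and $|u-q|\le|u|\,\mathbf 1\{|u|>\lambda\min(t,\tau-t)\}$. By (ii) and (iv), the bracket has mean $\tau(\alpha+\beta)\lambda^{2/3}-o(\tau)$. ■

*Theorem 3:* Fix a positive Lipschitz function $\varphi$ on $[0,1]$. Consider $T$ waves of $m$ tasks, where wave $t$ has deadline $t+\sigma_t$ and $\sigma_t=\lfloor\sigma\varphi(t/T)\rfloor$. In both cost models, as $\sigma\to\infty$ and $T/\sigma^2\to\infty$,

$$\Delta=\frac{\kappa_m+o(1)}\gamma\sum_{t=1}^T\frac1{\sigma_t^2},$$

uniformly in $m\ge2$. The constants $\kappa_m$ of (3) satisfy

$$\lim_{m\to\infty}\kappa_m=\kappa_\infty:=8(\operatorname{Var}Z)^3,\qquad\kappa_m\ge(1-1/m)^3\kappa_\infty .$$

*Proof:* Put $\Lambda=\gamma\Delta/\sum_t\sigma_t^{-2}$ and fix $\tau$. Over $O(\sigma^2)$ consecutive waves, $\sigma_t$ changes by $o(\sigma)$. We can therefore cut the mission into windows with closing waves so that (6) holds and $K\ell=(1+o(1))\tau\sigma_t^2$ throughout each window. Their number is $(1+o(1))\tau^{-1}\sum_t\sigma_t^{-2}$, which tends to infinity. Pad the last window with extra waves, whose regrets are nonnegative.

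Run Algorithm 1 on the windows in order. By Lemma 4 each input $e$ is admissible, and it depends only on earlier costs. So Theorem 1 applies to every window.

We can likewise cut the mission into windows that satisfy the hypothesis of Theorem 2, discarding a last incomplete one. Together these give

$$\frac{F_m(\tau,K)}\tau-o(1)\le\Lambda\le\frac{P_m(\tau)+4}\tau+o(1), \tag{11}$$

where we used $\gamma\le2$ and $F_m\le P_m\le C(\tau)$.

For fixed $m$, definition (3), Lemma 7(a) and (11) give $\Lambda\to\kappa_m$.

Now let $m\to\infty$ along with $\sigma$, at any rate. Since $\max_{\lambda>0}(c\lambda^{2/3}-\lambda)=4c^3/27$ for $c>0$, Lemma 7(b) and (c) give

$$\frac4{27}(\alpha+\beta)^3\le\liminf\Lambda\le\limsup\Lambda\le\alpha\beta^2 .$$

The inequality of arithmetic and geometric means for $\alpha,\beta/2,\beta/2$ says that $\alpha\beta^2\le\frac4{27}(\alpha+\beta)^3$, with equality only if $\beta=2\alpha$. Equality is thus forced, and

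$$\Lambda\to4\alpha^3=8(\operatorname{Var}Z)^3 .$$

For each $m$, choose $\sigma\ge m$ and $T\ge m\sigma^2$ with $|\Lambda-\kappa_m|\le1/m$. This shows that $\kappa_m\to\kappa_\infty$. Every sequence of team sizes has a subsequence that is constant or tends to infinity, so $\Lambda-\kappa_m\to0$ uniformly in $m$. Finally, Lemma 7(c) and (11) with $m$ fixed give $\kappa_m\ge(1-1/m)^3\kappa_\infty$. ■

For arbitrary deadlines, let $L(m,\sigma)$ be the upper limit as $n\to\infty$ of the largest value of $m\Delta/n$ over $n$-task instances with slack at least $\sigma$. In the exponential model the unconstrained cost has mean $n/m$, so $L$ is the worst relative increase in expected cost.

*Corollary 1:* In both models, $\gamma\sigma^2L(m,\sigma)\to\kappa_m$ as $\sigma\to\infty$, uniformly in $m$. There are absolute constants $c,C>0$ such that, for all integers $m\ge2$ and $\sigma\ge0$,

$$\frac c{(1+\sigma)^2}\le L(m,\sigma)\le\frac C{(1+\sigma)^2}.$$

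*Proof:* An instance with slack at least $\sigma$ has $d_j\ge\lceil j/m\rceil+\sigma$. It arises from the steady instance with $T=\lceil n/m\rceil$ by deleting tasks and postponing deadlines, and neither operation increases the loss. So $L=\limsup_T\Delta/T$ for the steady instance, and Theorem 3 gives the limit.

The $\kappa_m$ are bounded above and are at least $\kappa_\infty/8$. This proves the inequalities when $\sigma$ exceeds an absolute constant. They extend to the remaining $\sigma$ because $L$ is nonincreasing in $\sigma$, and $L(m,0)\le2$ by (M). ■

The simulations in [1] use budgets that sum to exactly $n$. Imposing the tight budget $N=T$ on a steady instance adds at most $m\sigma$ to its loss. To see this, solve the first $T-\sigma$ waves optimally and then fill every robot up to $T$ tasks without looking at costs. The long-run loss per wave is therefore unchanged.

## V. EXACT RESULTS FOR TWO ROBOTS

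For two robots the loss can be computed at every slack. This also checks the normalization in Theorem 3.

*Theorem 4:* In the exponential model, for every integer $\sigma\ge0$,

$$L(2,\sigma)=2\int_0^1\frac{\rho^{4\sigma+1}(1-\rho)}{(1-\rho^{4\sigma+2})(1+\rho)^2}\,d\rho. \tag{12}$$

Consequently $\kappa_2=\pi^2/192$.

*Proof:* Take the steady instance. By the remark above, we may require each robot to do $T$ tasks. Let $D_j$ be the load of robot 1 minus that of robot 2 after $j$ tasks. By parity, (2) is equivalent to $|D_j|\le2\sigma+1$ for all $j$.

The sets of up-steps of lattice paths with fixed endpoints, lying between two given such paths, are the bases of a matroid [18]. Robot 1 therefore receives a basis of maximum weight for the weights $c_{2j}-c_{1j}$.

For $x>0$, *mark* the tasks with $c_{2j}-c_{1j}>x$. Each is marked independently with probability $p=e^{-x}/2$. By the greedy property of matroids, the optimal walk has the least possible number $\nu(x)$ of marked down-steps, for all $x$ at once. By symmetry between the robots, the loss is $2\int_0^\infty\mathbb E\nu(x)\,dx$.

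Freeing the last point of the walk changes $\nu(x)$ by at most $2\sigma$. With a free end, the minimum is attained by the walk $D$ that steps up at marked tasks and down at the others, unless the boundary forbids it. To prove this, let $D'$ be any other walk in the strip, and let $\nu_j,\nu'_j$ count the marked down-steps so far. We claim that

$$\nu'_j-\nu_j\ge(D_j-D'_j)_+/2 .$$

Each step preserves this inequality:

- At an unmarked task, $D$ either steps down or is forced up from the bottom to the lowest available position. The right side does not increase.
- At a marked task where the walks move alike, neither side changes.
- At a marked task where $D$ rises and $D'$ falls, the left side gains 1 and the right side gains at most 1.
- At a marked task where $D$ falls and $D'$ rises, $D$ was at the top and $D'$ was below it. Both sides lose 1.

The walk $D$ is a Markov chain on a path with $w=4\sigma+2$ edges. Its stationary flows across consecutive edges have ratio $\rho=p/(1-p)$. So its long-run fraction of time at the top is

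$$\frac{\rho^{w-1}(1-\rho)}{2(1-\rho^w)},$$

and $\mathbb E\nu(x)/(2T)$ tends to $p$ times this fraction. Since $\mathbb E\nu(x)/(2T)\le p$, dominated convergence applies. The substitution $p\,dx=-d\rho/(1+\rho)^2$ gives (12).

Finally, put $\rho=e^{-x/w}$ and $\psi(r)=(1-e^{-r})/(1+e^{-r})^2$. Then $\psi(r)\le r$, and $\psi(r)\sim r/4$ as $r\to0$. Hence, as $\sigma\to\infty$,

$$w^2L(2,\sigma)=2\int_0^\infty\frac{w\,\psi(x/w)}{e^x-1}\,dx\longrightarrow\frac12\int_0^\infty\frac{x\,dx}{e^x-1}=\frac{\pi^2}{12}.$$

Since $w\sim4\sigma$, Corollary 1 gives $\kappa_2=\pi^2/192$. ■

At $\sigma=0$, formula (12) gives $1/4$, as Parisi's formula requires. At $\sigma=1$ it gives about $0.025$, so one step of slack removes about nine tenths of the loss.

The limit also agrees with [12]. For $m=2$, the process $W_1$ has variance parameter $1/2$ and is confined to a strip of width 2. The energy rate in our normalization is then $\frac12\cdot\frac14\cdot\frac{\pi^2}{24}=\frac{\pi^2}{192}$.

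## VI. SUMMARY

For DiMAP with i.i.d. exponential or uniform costs, the worst long-run loss per time step at slack $\sigma$ is of order $(1+\sigma)^{-2}$, whatever the size of the team. We identified the leading constant for large slack, uniformly in the team size, as the value of a Gaussian projection problem. In the exponential model it equals $\pi^2/192$ for two robots and tends to $8(\operatorname{Var}Z)^3$ for large teams.

*Future work:* We have no closed form for $\kappa_m$ when $3\le m<\infty$, and we do not know whether $\kappa_m$ increases with $m$. The exact loss of a large team at a fixed positive slack is also open. It would connect the constant $\pi^2/6-1$ at zero slack with Chernoff's distribution at large slack.
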